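# On the Testable Content of the Distributional Bridge in Changes-in-Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Tchetgen Tchetgen (2025) derive changes-in-changes (CiC) from an unmeasured confounder of arbitrary dimension, positivity, and a distributional bridge. We ask which observed laws this model can generate, and make three contributions. First, we characterize these laws by sharp moment inequalities. The model is refutable with one pre-treatment period, and whenever it fits, a binary confounder suffices. Second, we determine how extreme the latent treatment odds must be for the model to hold over $T$ post-treatment periods. When control ranks combine permanent types with Markov shocks, we obtain the exact exponential rate, which is a quasiconvex envelope of Donsker–Varadhan functionals. With smooth $d$-dimensional types and independent shocks, growth is either exponential or at most polynomial, and the sharp worst-case order for mixtures of interior types is $T^{d/4}$. Third, we construct a debiased test that allows machine-learned nuisance functions and is consistent against every violation of the inequalities.

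## 1 Introduction

Does a training program still raise earnings ten years later? Participants typically start low in the earnings distribution. The changes-in-changes method of Athey and Imbens (2006) assumes that, without training, they would have kept the same distribution of ranks. With one pre-treatment period and common support, this assumption cannot be refuted. Yet a panel shows how quickly low-ranked controls move up. If nearly all of them do, the careers imputed to the participants resemble those of almost no control.

The model of Sun and Tchetgen Tchetgen (2025), henceforth ST, allows this concern to be made precise. A latent variable $U$ accounts for selection, both treatment arms occur at every value of $U$, and a monotone *distributional bridge* links the untreated outcome distributions given $U$. In the proof of their Theorem 2, ST state that the bridge places no restriction on the observed data. We show that, jointly with their other assumptions, it does.

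Our first contribution is a complete description of the restrictions, for any horizon and with arbitrary covariates. They tie the baseline imbalance between the groups to the serial dependence of the controls, which the CiC formula ignores.

Our second contribution concerns the horizon. If control ranks are stationary and ergodic given the covariates, the model can hold at all horizons only when there is no unmeasured confounding. For finite $T$ we study the smallest upper bound $\Gamma_T$ on the latent treatment odds that is compatible with the data. For mixtures of Markov chains we find its limit and its exact exponential growth rate. For independent shocks we also find its polynomial order.

Our third contribution is a test of the restrictions, which can be inverted to give a lower confidence bound for $\Gamma_T$.

### 1.1 Related Literature

For continuous outcomes, CiC amounts to stability of the dependence between treatment and the untreated outcome (Ghanem, Kédagni and Mourifié, 2023). The bridge is a version of time homogeneity (Chernozhukov et al., 2013; Ghanem, 2017) that holds up to a monotone transformation. Checks on difference-in-differences assumptions take several forms:

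- *Placebo tests* use additional pre-treatment periods (Athey and Imbens, 2006; Melly and Santangelo, 2015).
- *Coherence tests* ask whether the imputed counterfactual is a probability distribution (Roth and Sant'Anna, 2023; Hounyo, 2026). The CiC counterfactual always is.
- *Joint tests* compare two identification strategies (Huber and Oeß, 2024).
- *Sensitivity analyses* bound the bias caused by a latent confounder of given strength (Wang et al., 2026).

The threat from mean reversion is well known (Ashenfelter, 1978; Daw and Hatfield, 2018). The closest idea to ours is that of D'Amour et al. (2021), who show that strict overlap forces many weakly dependent covariates to be nearly balanced on average. Their conditions are necessary ones and concern variables observed in both arms. Here the untreated path of the treated is missing, and the bridge fixes only its marginals. We give necessary and sufficient conditions, and rates that are attained.

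Our duality argument follows Kellerer (1964) and Strassen (1965); see also Korman and McCann (2015). The quantity $1/\Gamma_T$ is proportional to a zonoid depth (Koshevoy and Mosler, 1997), and two-valued extremal odds are familiar from sensitivity analysis (Dorn and Guo, 2023). The long-horizon analysis uses the functional of Donsker and Varadhan (1975) and an entropy argument of Csiszár (1984). Large deviations for mixtures were studied by Dinwoodie and Zabell (1992). Minimizing entropy under marginal constraints is the multi-marginal Schrödinger problem (see Yao, Kim and Schiebinger, 2026). Positivity instead bounds the supremum of a density, which leads to a different rate.

## 2 Setting and Notation

We observe independent copies of $W=(A,L,(Y_t)_{0\le t\le T})$, where $1\le T\le\infty$. The binary treatment $A$ begins after period 0, $L\in\mathbb R^p$ contains baseline covariates, and $Y_t\in\mathbb R$. Potential outcomes are $Y_t^0$ and $Y_t^1$. We write $P_0$ and $E_0$ for law and expectation given $A=0$, and $m=\Pr(A=1)/\Pr(A=0)$.

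Let $F_t(\cdot\mid l)$ and $Q_t(\cdot\mid l)$ be the distribution and quantile functions of $Y_t$ given $A=0,L=l$. Throughout, each $F_t(\cdot\mid l)$ is continuous and $0<\Pr(A=1\mid Y_0,L)<1$ almost surely. The assumptions below imply both conditions. Define the ranks and the observed odds
$$
V_t=F_t(Y_t\mid L),\qquad \nu(v,l)=\frac{\Pr(A=1\mid V_0=v,L=l)}{\Pr(A=0\mid V_0=v,L=l)},
$$
and let $V=(V_t)_t$. The function $\nu$ is ST's nuisance function on the rank scale.

Among controls, each $V_t$ is uniform given $L$, and $Y_t=Q_t(V_t\mid L)$ almost surely. For $t=0$ the last identity also holds among the treated, by absolute continuity. For every bounded $h$ and every $t$,
$$
E[A\,h(V_0,L)]=E[(1-A)\,\nu(V_t,L)\,h(V_t,L)].\tag{1}
$$

## 3 Testable Implications

We first state the model, then characterize the laws it generates, and then give an example. Proofs are in the Supplementary Material.

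**Assumption 1 (Setting).** There is a latent random element $U$ such that:

(a) (Consistency) $Y_t=AY_t^1+(1-A)Y_t^0$ for each $t$.

(b) (Latent unconfoundedness) $A\perp Y_t^0\mid L,U$ for each $t$.

(c) (Positivity) The odds $\omega(L,U)=\Pr(A=1\mid L,U)/\Pr(A=0\mid L,U)$ lie in $[\kappa,\Gamma]$, where $0<\kappa\le\Gamma<\infty$.

(d) (No anticipation) $Y_0^1=Y_0^0$.

**Assumption 2 (Continuity).** For each $t$, the distribution function of $Y_t$ given $A=0,L,U$ is almost surely continuous.

**Assumption 3 (Distributional Bridge).** For each $t\ge1$ there is a function $\gamma_t(y,l)$, nondecreasing in $y$, such that $\gamma_t(Y_0^0,L)$ and $Y_t^0$ have the same law given $(L,U)$.

As is usual for quantile–quantile maps, $\gamma_t$ may be infinite on a set of probability zero. For $T=1$ these are ST's assumptions, with their positivity constant $\delta$ corresponding to $\Gamma=1/\kappa=(1-\delta)/\delta$. For $T>1$ we impose them in every period with the same confounder.

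Call an observed law *$(\kappa,\Gamma)$-compatible* if some full-data law satisfying Assumptions 1–3 generates it. The next result removes $U$ from this definition.

**Lemma 1 (Balancing Weights).** *An observed law is $(\kappa,\Gamma)$-compatible if and only if there is a function $w(V,L)\in[\kappa,\Gamma]$ such that*
$$
E_0[w(V,L)\mid V_t,L]=\nu(V_t,L)\quad\text{for every }t.\tag{2}
$$
*In that case $U$ can be taken binary, with $A\perp(Y_t^0)_t\mid L,U$ holding jointly.*

Thus a single reweighting of the control trajectories must reproduce the treated baseline rank distribution in every period.

Let $\Lambda(x)=\max(\kappa x,\Gamma x)$. For bounded measurable functions $h=(h_t)$, finitely many of them nonzero, define
$$
D(h)=E\Big[A\sum_t h_t(V_0,L)\Big]-E\Big[(1-A)\,\Lambda\Big(\sum_t h_t(V_t,L)\Big)\Big].
$$

**Theorem 1 (Sharp Testable Implications).** *An observed law is $(\kappa,\Gamma)$-compatible if and only if $D(h)\le0$ for every $h$. It suffices to check bounded Lipschitz $h$.*

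**Remark 1.** The restrictions come from positivity at the latent level. Without it, any observed law is generated by taking $U=A$ and setting $Y_t^0=Q_t(V_0\mid L)$ for the treated. A violation therefore refutes the latent-confounder justification of CiC at the stated constants. It does not by itself show that the CiC formula is wrong.

**Remark 2.** By Lemma 1, allowing a high-dimensional $U$ does not enlarge the set of observed laws. What the data constrain is the range of the latent odds.

**Corollary 1 (Two Periods).** *Let $T=1$.*

*(a) In Theorem 1 it suffices to check $h_0=\mathbb 1_B$ and $h_1=-\mathbb 1_{B'}$ for Borel sets $B,B'$.*

*(b) Suppose there are no covariates. Let $\nu_+$ and $\nu_-$ be the treatment odds above and below the controls' baseline median. Let $s$ be the fraction of controls on the same side of the control median in both periods. Compatibility implies*
$$|\nu_+-\nu_-|\le s(\Gamma-\kappa).$$

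ST derive their tangent space by arguing that bounded exponential tilts of the observed law stay in the model. This step needs an additional condition, and the next result supplies one.

**Proposition 1 (Bounded Tilts).**

*(a) Let $T<\infty$. Suppose that $\nu$ is bounded away from zero and infinity, and that $P_0(V\in\cdot\mid L)\ge\epsilon\,\mathrm{Leb}$ for some $\epsilon>0$. Then the observed law and each of its bounded exponential tilts are compatible for some constants.*

*(b) For $T=1$, there is a compatible law with a bounded score whose nonzero tilts are incompatible for all constants.*

ST's influence function is stated for the nonparametric model and is unaffected. Under the conditions of (a), their causal assumptions do yield the nonparametric tangent space.

**Example 1 (Gaussian Ranks).** Suppose there are no covariates, and that the normal scores $Z_t$ of the control ranks are jointly Gaussian with nonsingular correlation matrix $\Sigma$. Let $\Delta=E[Z_0\mid A=1]$ and $J=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. Under $P_0$, the variable $H=\mathbf 1^\top\Sigma^{-1}Z/\sqrt J$ is standard normal. By (2), its mean under the probability measure $wP_0/m$ is $x=\Delta\sqrt J$. Jensen's inequality gives $e^{x^2}\le(\Gamma/m)E_0e^{xH}$, so
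$$
\Gamma\ge m\exp(\Delta^2J/2).
$$
For an AR(1) process with coefficient $\rho$, we have $J=1+T(1-\rho)/(1+\rho)$.

More precisely, $|x|$ cannot exceed the mean of the upper $m/\Gamma$ fraction of a standard normal law. With equal group sizes and latent propensities at most $0.95$, that mean is about $2.04$. If $|\Delta|=1$ and $\rho=1/2$, then $|x|\approx2.08$ at $T=10$, and the model is refuted.

## 4 Long Horizons

### 4.1 An Infinite Horizon

With an infinite horizon, the model has content even if the constants in Assumption 1(c) are dropped. By *weak positivity* we mean only that $0<\omega<\infty$.

Suppose the control ranks are stationary given $L$. By the ergodic theorem, each control has a long-run rank distribution $M=\lim_n n^{-1}\sum_{t<n}\delta_{V_t}$.

**Theorem 2 (Selection on Long-Run Ranks).** *Let $T=\infty$, and let $(V_t)$ be stationary given $A=0,L$.*

*(a) The observed law is $(\kappa,\Gamma)$-compatible if and only if*
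$$
\nu(V_0,L)=E_0[w(M,L)\mid V_0,L]\tag{3}
$$
*for some function $w$ with values in $[\kappa,\Gamma]$.*

*(b) It is compatible under weak positivity if and only if (3) holds for some $w$ with values in $(0,\infty)$.*

*(c) Suppose $M$ is almost surely uniform, as it is when the ranks are ergodic given $L$. Then compatibility under weak positivity is equivalent to $A\perp Y_0\mid L$. Every compatible model then has $A\perp Y_t^0\mid L$ for all $t$.*

### 4.2 Growth of the Required Odds

In the rest of this section we omit covariates, or equivalently work within one stratum. Define
$$
\Gamma_T=\inf\{\Gamma:\text{the law observed through period }T\text{ is }(\kappa,\Gamma)\text{-compatible for some }\kappa>0\}.
$$
This sequence is nondecreasing, and ST's constant must satisfy $\delta\le1/(1+\Gamma_T)$. Let $g=\nu/m$ be the density of the treated baseline rank. The next assumption concerns only the observed law.

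**Assumption 4 (Types and Shocks).** The density $g$ is bounded away from zero and infinity. The control rank path has law $\int P_\alpha\,\lambda(d\alpha)$, where:

(a) $\lambda$ is a probability measure with full support on a compact metric space $\mathcal A$.

(b) $P_\alpha$ is a stationary Markov chain on $[0,1]$ with marginal density $f_\alpha$ and transition density $p_\alpha\in[c,1/c]$, for some $c\in(0,1)$.

(c) The map $\alpha\mapsto p_\alpha$ is continuous in the supremum norm.

Conditions (a)–(c) hold, for example, in ST's transformation model $Y_t^0=\beta_t(k_t+\alpha+\epsilon_t)$ with a bounded effect $\alpha$ and independent standard logistic errors. This follows because the logistic log density is Lipschitz.

Write $f\otimes p_\alpha$ for the density $f(x)p_\alpha(x,y)$. The Donsker–Varadhan cost of holding type $\alpha$ at the rank density $f$ is
$$
I_\alpha(f)=\inf\{\mathrm{KL}(q\,\|\,f\otimes p_\alpha):\text{both marginals of the density }q\text{ equal }f\}.
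$$
Let $\mathcal K_r$ be the closed convex hull in $L^1$ of $\bigcup_\alpha\{f:I_\alpha(f)\le r\}$, and define
$$
R(g)=\inf\{r\ge0:g\in\mathcal K_r\}.
$$
Thus $R$ is the closed quasiconvex envelope of $\inf_\alpha I_\alpha$. It is finite at $g$, because $I_\alpha(g)\le\log(\|g\|_\infty/c)$. Finally, let $\mathcal M$ be the set of mixtures $\int f_\alpha\,\xi(d\alpha)$ over probability measures $\xi$ on $\mathcal A$.

**Theorem 3 (Exact Growth Rate).** *Under Assumption 4:*

*(a) $\lim_{T\to\infty}T^{-1}\log\Gamma_T=R(g)$.*

*(b) $R(g)=0$ if and only if $g\in\mathcal M$. Moreover, $R(g)\ge(c^2/2)\inf_{f\in\mathcal M}\|g-f\|_1^2$.*

*(c) With $\inf\emptyset=\infty$,*
$$
\lim_{T\to\infty}\Gamma_T=m\,\inf\Big\{B:\ g=\int f_\alpha\,\xi(d\alpha)\text{ for some probability measure }\xi\le B\lambda\Big\}.
$$

*(d) If there is a single type, then $R(g)=I(g)$, and $\Gamma_T\ge m\exp\{\int g\log g+T\,I(g)\}$ for every $T$.*

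The theorem gives three regimes.

| Treated baseline ranks | Required odds $\Gamma_T$ |
|---|---|
| A mixture of control types with bounded weights | Bounded |
| A mixture, but not with bounded weights | Unbounded and subexponential |
| Not a mixture | $\exp\{TR(g)+o(T)\}$ with $R(g)>0$ |

To interpret $R$, note that the treated group may be assembled from several types, each selected for an unusual history of shocks. Positivity must hold for every component, so the most costly component determines the rate.

### 4.3 The Polynomial Regime

The middle regime depends on the dimension of the permanent heterogeneity among controls.

**Assumption 5 (Smooth Types, Independent Shocks).** The set $\mathcal A\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\lambda$ has a density bounded away from zero and infinity on $\mathcal A$. Also, $p_\alpha(x,y)=f_\alpha(y)$, and $f_\alpha(v)$ has first and second derivatives in $\alpha$ that are bounded uniformly in $(\alpha,v)$.

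**Theorem 4 (Polynomial Growth).** *Suppose Assumptions 4 and 5 hold and $g=\int f_\alpha\,\xi(d\alpha)$.*

*(a) $\Gamma_T=O(T^{d/2})$.*

*(b) If the support of $\xi$ lies in the interior of $\mathcal A$, then $\Gamma_T=O(T^{d/4})$.*

*(c) Suppose $g=f_{\alpha_0}$ for an interior point $\alpha_0$, and some bounded $h$ satisfies $\int h\,(f_\alpha-f_{\alpha_0})\le-|\alpha-\alpha_0|^2$ for all $\alpha$. Then $\Gamma_T\asymp T^{d/4}$.*

Together with Theorem 3, part (a) rules out growth between polynomial and exponential.

One might expect the exponent in (c) to be $d/2$, which is the order of the likelihood ratio between one type and the mixture (Clarke and Barron, 1990). The bridge, however, fixes only the marginals. Pooling all types within $T^{-1/4}$ of $\alpha_0$ distorts them by $O(T^{-1/2})$, and selection on shocks removes that distortion at bounded cost.

**Example 2 (Attaining the Exponent).** Let $\lambda$ be uniform on $[-\pi,\pi]^d$, and let
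$$f_\alpha(v)=1+\frac1{2d}\sum_{j=1}^d\cos(2\pi jv+\alpha_j).$$
For $h(v)=\sum_j\cos(2\pi jv)$ we have $\int hf_\alpha=(4d)^{-1}\sum_j\cos\alpha_j$. A multiple of $h$ therefore satisfies the condition in (c) at $\alpha_0=0$. Hence (b) is sharp in every dimension.

## 5 Inference

### 5.1 A Debiased Test

We restore the covariates, fix $T<\infty$, and test $(\kappa,\Gamma)$-compatibility. Estimating the ranks introduces a first-order bias. We remove it with the integral correction in ST's Theorem 3, combined with sample splitting (Chernozhukov et al., 2018).

Let $\mathcal H$ consist of the $h$ for which each $h_t$ is 1-Lipschitz and bounded by one in absolute value. Given estimates $\hat F_t\in[0,1]$ and $\hat\nu$, put $\hat V_t=\hat F_t(Y_t\mid L)$ and
$$
\check\psi(W;h)=A\sum_t h_t(\hat V_0,L)-(1-A)\Lambda\Big(\sum_t h_t(\hat V_t,L)\Big),
$$
$$
\psi(W;h)=\check\psi(W;h)+(1-A)\sum_{t=1}^T\int_{\hat V_0}^{\hat V_t}\hat\nu(x,L)\,\partial_xh_t(x,L)\,dx.
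$$

**Algorithm 1.** Fix a level $\tau\in(0,1/2)$, the upper $\tau$ standard normal quantile $z_\tau$, and a constant $\sigma_0>0$. Split the sample into three folds of size $n$.

1. On the first fold, estimate $\hat F_t$ and $\hat\nu$.
2. On the second, choose $\hat h\in\mathcal H$ to maximize the sample mean of $\check\psi(W;h)$.
3. On the third, compute the mean $\bar\psi$ and standard deviation $\hat\sigma$ of $\psi(W;\hat h)$. Reject if $\sqrt n\,\bar\psi>z_\tau\max(\hat\sigma,\sigma_0)$.

Step 2 is a linear program in the values of $h$ at the sample points, followed by a Lipschitz extension.

### 5.2 Asymptotic Properties

Holding the estimates fixed, write $\|X\|^2=E[(1-A)X^2]$ and
$$
\varepsilon_F=\max_t\|\hat V_t-V_t\|,\qquad\varepsilon_\nu=\|\hat\nu(V_0,L)-\nu(V_0,L)\|.
$$

**Assumption 6 (Nuisance Estimation).** For a constant $C$, the estimate $\hat\nu$ is bounded by $C$ and is $C$-Lipschitz in $v$. In addition, $\varepsilon_F(\varepsilon_F+\varepsilon_\nu)=o_P(n^{-1/2})$.

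Let $e_t(v,l)=\hat F_t(Q_t(v\mid l)\mid l)$ and $h^e_t(v,l)=h_t(e_t(v,l),l)$.

**Lemma 2 (Bias Structure).** *Under Assumption 6 and conditionally on the first fold, every $h\in\mathcal H$ satisfies*
$$
|E\psi(W;h)-D(h^e)|\le T(4C\varepsilon_F^2+2\varepsilon_F\varepsilon_\nu).
$$

The null hypothesis implies $D(h^e)\le0$ whatever the estimates are. For this reason the kink of $\Lambda$ needs no margin condition, and $\hat h$ need not converge.

**Theorem 5 (Level and Consistency).** *Suppose Assumption 6 holds. If the observed law is $(\kappa,\Gamma)$-compatible, then $\limsup_n\Pr(\mathrm{reject})\le\tau$. Otherwise $\Pr(\mathrm{reject})\to1$.*

The proof of the level uses only the inequalities $D\le0$. When $\Gamma_T<\infty$, these hold with $\kappa=0$ and $\Gamma=\Gamma_T$, by monotonicity in $\kappa$ and continuity in $\Gamma$. The infimum of the values of $\Gamma$ not rejected at $\kappa=0$ is therefore an asymptotic $(1-\tau)$ lower confidence bound for $\Gamma_T$.

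## 6 Discussion

The latent-confounder formulation gives CiC empirical content that its rank formulation lacks. A baseline gap can be attributed to a stable confounder only if the controls display enough persistence to carry it. The post-treatment outcomes of the controls thus provide a check on the design, even when no placebo period is available.

The results have three limitations. Those for $T>1$ use a common confounder; if $U$ may change with the horizon, only the two-period restrictions for each pair $(0,t)$ remain. The exact growth rates assume bounded transition densities, so for Example 1 we have proved only lower bounds. Finally, the guarantees for the test are asymptotic, and we have not studied its finite-sample power.

## Supplementary Material: Proofs

Let $\mu(\cdot)=\Pr\{A=0,(V,L)\in\cdot\}$.

### S1 Lemma 1

*Necessity.* This part uses only weak positivity. By Assumptions 1(b) and 3, $\gamma_t(Y_0,L)$ and $Y_t^0$ have the same law given $(A,L,U)$. Hence
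$$
\gamma_t(Y_0,L)\mid A,L\ \overset d=\ Y_t^0\mid A,L.\tag{S1}
$$
Taking $A=0$ shows that, for almost every $l$, the nondecreasing map $v\mapsto F_t(\gamma_t(Q_0(v\mid l),l)\mid l)$ preserves the uniform law. It is therefore the identity almost everywhere. So $F_t(\gamma_t(Y_0,L)\mid L)=V_0$ among controls, and also among the treated by absolute continuity.

For bounded $h$, Assumption 1(b) and (S1) give
$$
E[(1-A)\,\omega\,h(V_t,L)]=E[A\,h(F_t(Y_t^0\mid L),L)]=E[A\,h(V_0,L)].
$$
This also holds for $t=0$. By (1), the function $w=E_0[\omega\mid V,L]$ satisfies (2), and it inherits the bounds on $\omega$.

*A construction.* Let $j$ range over a countable set. Suppose that constants $\omega_j>0$ and functions $s_j(V,L)\ge0$ with $\sum_js_j=1$ satisfy
$$
\bar s_j(v,l):=E_0[s_j\mid V_t=v,L=l]\text{ does not depend on }t,\qquad\sum_j\omega_j\bar s_j=\nu.\tag{S2}
$$
Define $(A,U,\tilde V,L)$ by giving $(\tilde V,L)$ the measure $s_j\mu$ on $\{A=0,U=j\}$ and the measure $\omega_js_j\mu$ on $\{A=1,U=j\}$. By (1), the total mass is one.

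Set $Y_t^0=Q_t(\tilde V_t\mid L)$ and $Y_0^1=Y_0^0$. This reproduces the law of the controls and, by (1), the law of $(A,L,Y_0)$. Draw $(Y_t^1)_{t\ge1}$ from the observed conditional law given $A=1,L,Y_0$. The whole observed law is then reproduced.

The treatment odds given $(\tilde V,L,U)$ equal $\omega_U$, which proves joint unconfoundedness. Given $L=l$ and $U=j$, the density of $\tilde V_t$ is proportional to $\bar s_j(\cdot,l)$ for every $t$. Hence Assumption 3 holds with $\gamma_t(y,l)=Q_t(F_0(y\mid l)\mid l)$. Assumption 2 holds because $\tilde V_t$ has a conditional density and $Q_t$ is strictly increasing.

*Sufficiency.* If $\kappa=\Gamma$, use the construction with a single index. Otherwise take $\omega_0=\kappa$, $\omega_1=\Gamma$, and $s_1=1-s_0=(w-\kappa)/(\Gamma-\kappa)$. Then (2) implies (S2). ∎

### S2 Theorem 1

Write $H=\sum_th_t(V_t,L)$. If $w$ is as in Lemma 1, then by (1),
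$$E\Big[A\sum_th_t(V_0,L)\Big]=\int wH\,d\mu\le\int\Lambda(H)\,d\mu .$$

Conversely, suppose $D(h)\le0$ for all bounded Lipschitz $h$. On the subspace of $L^1(\mu)$ formed by the corresponding sums $H$, define $\ell(H)=E[A\sum_th_t(V_0,L)]$. This is well defined: if $H=0$ almost everywhere, the inequalities for $h$ and $-h$ give $\ell(H)=0$.

The functional $\ell$ is dominated by the sublinear functional $X\mapsto\int\Lambda(X)\,d\mu$. By the Hahn–Banach theorem it has a dominated extension to $L^1(\mu)$. The extension is bounded, so $\ell(X)=\int wX\,d\mu$ for some $w\in L^\infty(\mu)$. Taking $X=\pm\mathbb 1_B$ gives $\kappa\le w\le\Gamma$. Taking a single nonzero $h_t$ and using (1) gives (2), because bounded Lipschitz functions determine finite measures. Lemma 1 completes the proof. ∎

### S3 Corollary 1

(a) Write $h=(f,-k)$. Adding a common constant to $f$ and $k$ leaves $D$ unchanged, so assume both are nonnegative. For a fixed observation, the difference $\mathbb 1\{f(V_0,L)>x\}-\mathbb 1\{k(V_1,L)>x\}$ never changes sign as $x$ varies. Hence $\Lambda$ commutes with integration over $x$, and
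$$D(f,-k)=\int_0^\infty D(\mathbb 1_{f>x},-\mathbb 1_{k>x})\,dx.$$

(b) Take $h_0=h_1=\pm\frac12\operatorname{sign}(v-\frac12)$. Among controls, $H$ equals $1$ with probability $s/2$, equals $-1$ with probability $s/2$, and is zero otherwise. Therefore $2D(h)/\Pr(A=0)=\pm(\nu_+-\nu_-)-s(\Gamma-\kappa)$. ∎

### S4 Proposition 1

(a) Choose $\kappa>0$ with $\nu\ge2\kappa$. Put $\tilde\nu=\nu-\kappa$ and $\tilde m(l)=\int\tilde\nu(v,l)\,dv\ge\kappa$. Let $\mu_L$ be the $L$-marginal of $\mu$, and let $\varrho\le1/\epsilon$ be the density of $\mathrm{Leb}\otimes\mu_L$ with respect to $\mu$. The function
$$
w=\kappa+\varrho\,\tilde m(L)^{-T}\prod_{t=0}^T\tilde\nu(V_t,L)
$$
is bounded, is at least $\kappa$, and satisfies (2).

A bounded tilt changes the observed odds, the conditional joint law of the control outcomes, and each of its marginals by bounded factors. Both hypotheses are therefore preserved, with new constants.

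(b) Let the control outcomes be uniform on $([0,\frac12]\times[\frac12,1])\cup([\frac12,1]\times[0,\frac12])$, and let $\nu\equiv1$. The weight $w\equiv1$ shows compatibility. Tilting by the mean-zero score $A\operatorname{sign}(Y_0-\frac12)$ leaves $P_0$ unchanged and makes $\nu_+\ne\nu_-$. Since $s=0$, the inequality in Corollary 1(b) fails for all constants. ∎

### S5 Theorem 2

Apply Birkhoff's theorem to the stationary sequence $(V_t,L)_t$. The measure $M$ is the conditional law of each $V_t$ given the invariant $\sigma$-field, with respect to which $L$ is measurable. So the law of $(V_t,M,L)$ does not depend on $t$, and for bounded measurable $h$,
$$
n^{-1}\sum_{t<n}h(V_t,L)\to\int h(v,L)\,M(dv)=E_0[h(V_0,L)\mid M,L]\quad\text{almost surely}.
$$

Suppose the law is compatible, and let $w'$ be the integrable weight from Section S1. Then $E_0[w'h(V_t,L)]=E_0[(\nu h)(V_0,L)]$ for every $t$. Average over $t$ and apply dominated convergence. With $w=E_0[w'\mid M,L]$, we obtain
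$$
E_0[(\nu h)(V_0,L)]=E_0\big[w'\,E_0\{h(V_0,L)\mid M,L\}\big]=E_0[w\,h(V_0,L)].
$$
This is (3), and $w$ has the required range.

Conversely, (3) implies (2), which proves (a). For (b), write $w=\sum_{j\in\mathbb Z}2^js_j$ as a convex combination of the two adjacent powers of two. Each $s_j$ is a function of $(M,L)$, so (S2) holds with $\omega_j=2^j$.

For (c), when $M$ is constant, (3) says that $\nu$ depends only on $L$. This is equivalent to $A\perp Y_0\mid L$. The last assertion then follows from (S1). ∎

### S6 Auxiliary Lemmas

In Sections S6–S8, Assumption 4 is in force, $N=T+1$, and $P=\int P_\alpha\,d\lambda$ is the control law on $[0,1]^N$. For a path law $G$, let $g_t$ denote its marginal densities. Define
$$
B_T=\inf\{B:\text{some probability measure }G\le BP\text{ has }g_t=g\text{ for all }t\}.
$$

We claim that $\Gamma_T=mB_T$. Taking $G=wP/m$ in Lemma 1 gives $\Gamma_T\ge mB_T$. Conversely, $P\ge c^N\mathrm{Leb}$, so Proposition 1(a) provides a weight $w_0$ that satisfies (2) and is bounded away from zero and infinity. For any admissible $G$, the weight $(1-\epsilon)m\,dG/dP+\epsilon w_0$ also satisfies (2). Letting $\epsilon\downarrow0$ proves the claim.

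**Lemma S1 (Entropy).** *Suppose $\mathrm{KL}(G\|P_\alpha)<\infty$, and let $\bar g=N^{-1}\sum_tg_t$. With $G_{t,t+1}$ the law of $(V_t,V_{t+1})$,*
$$
\mathrm{KL}(G\|P_\alpha)\ge\mathrm{KL}(g_0\|f_\alpha)+\sum_{t<T}\mathrm{KL}(G_{t,t+1}\|g_t\otimes p_\alpha)\ge NI_\alpha(\bar g)-2\log(1/c).
$$

*Proof.* The first inequality follows from the chain rule and convexity. For the second, let $q'(x,y)=g_T(x)g_0(y)$. Since $f_\alpha/p_\alpha\le c^{-2}$,
$$\mathrm{KL}(q'\|g_T\otimes p_\alpha)\le\mathrm{KL}(g_0\|f_\alpha)+2\log(1/c).$$
Both marginals of $N^{-1}(\sum_{t<T}G_{t,t+1}+q')$ equal $\bar g$. Joint convexity of KL gives the result. ∎

The next lemma turns approximate marginals into exact ones.

**Lemma S2 (Repair).** *Let $G\le BP$ be a probability measure, and put $K=c^{-4}\|g\|_\infty$.*

*(a) Suppose $1/N\le\eta\le1/8$ and $\|g_t-g\|_1\le\eta^2$ for all $t$. Then $B_T\le2Be^{N\zeta(\eta)}$, where $\zeta$ depends only on $K$ and $\zeta(\eta)\to0$ as $\eta\to0$.*

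*(b) Suppose $|g_t/g-1|\le j/N$ for all $t$, where $1\le j\le N$ is an integer. Then $B_T\le B(2K)^j$.*

*Proof.* Changing one coordinate changes the density of $P$ by a factor of at most $c^{-4}$. Suppose a measure is bounded by $B'P$, and a fixed set $J$ of its coordinates is redrawn independently from densities bounded by $b$. The resulting measure is then bounded by
$$
B'(c^{-4}b)^{|J|}P.\tag{S3}
$$

(a) Draw $V\sim G$. Given $V$, flag each coordinate independently with probability $(1-g/g_t)_+(V_t)$. On the event that $t$ is unflagged, $V_t$ has subdensity $\min(g_t,g)$.

The expected number of flags is at most $N\eta^2$. With probability at least $1-\eta$ there are therefore at most $N\eta$ flags. Condition on this event. Then also flag an independent, uniformly chosen set of $\lceil2N\eta\rceil$ coordinates.

There are now at most $4N\eta$ flags, and the unflagged subdensity $k_t$ of $V_t$ satisfies
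$$
k_t\le\frac{1-2\eta}{1-\eta}\,g\le(1-\eta)g.
$$
Redraw each flagged coordinate $t$ from the density $(g-k_t)/\int(g-k_t)$, which is bounded by $\|g\|_\infty/\eta$. Every marginal becomes exactly $g$.

On the event that the flagged set equals $J$, the law of $V$ before redrawing is at most $2BP$. Sum (S3) over all $J$ with $|J|\le4N\eta$. This proves (a) with $\zeta(\eta)=\mathsf H(4\eta)+4\eta\log(K/\eta)$, where $\mathsf H$ is the binary entropy.

(b) Put $x=j/N$. The function $\{g-(1-x)g_t\}/x$ is a density lying between $0$ and $2g$. Choose $j$ coordinates uniformly at random and redraw them from these densities. Every marginal becomes $g$, and averaging (S3) over $J$ gives the bound. ∎

### S7 Theorem 3

Write $\bar h=N^{-1}\sum_th(V_t)$.

*(a) Lower bound.* Since $B_T\ge1$, we may assume $R(g)>0$. Fix $0\le r<R(g)$, so that $g\notin\mathcal K_r$. By separation in $L^1$, there are $|h|\le1$ and $\epsilon\in(0,1)$ such that
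$$\int hf<\int hg-\epsilon\quad\text{for all }f\in\mathcal K_r.$$

Let $\mathcal E=\{\bar h\ge\int hg-\epsilon\}$. If $P_\alpha(\mathcal E)>0$, the average marginal $\bar g$ of $P_\alpha(\cdot\mid\mathcal E)$ satisfies $\int h\bar g\ge\int hg-\epsilon$. Hence $I_\alpha(\bar g)>r$. Lemma S1 gives $-\log P_\alpha(\mathcal E)\ge Nr-2\log(1/c)$. This holds for every $\alpha$, so $P(\mathcal E)\le c^{-2}e^{-Nr}$.

Now let $G\le BP$ have all marginals equal to $g$. Then
$$\epsilon=E_G\Big[\bar h-\int hg+\epsilon\Big]\le3\,G(\mathcal E)\le 3B\,P(\mathcal E).$$
Therefore $B_T\ge\epsilon c^2e^{Nr}/3$.

*(a) Upper bound.* Fix $r>R(g)$ and $\eta\in(0,1/8]$. By the definition of $R$, there are finitely many types $\alpha_j$, convex weights $\beta_j$, and pair densities $q_j$ with both marginals equal to $g^{(j)}$, such that
$$
\mathrm{KL}(q_j\|g^{(j)}\otimes p_{\alpha_j})<r,\qquad\Big\|\sum_j\beta_jg^{(j)}-g\Big\|_1<\eta^2.
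$$
Mixing $q_j$ with a small multiple of $f_{\alpha_j}\otimes p_{\alpha_j}$ preserves both inequalities, the first by joint convexity. So we may assume $q_j>0$.

The stationary Markov chain $G_j$ with pair density $q_j$ is then ergodic. Under $G_j$, the quantity $N^{-1}\log(dG_j/dP_{\alpha_j})$ converges almost surely to the divergence above. Let $G_j'$ be $G_j$ conditioned on the event $\{dG_j/dP_{\alpha_j}\le e^{Nr}\}$. Then the total variation distance between $G_j'$ and $G_j$ tends to zero, and $G_j'\le2e^{Nr}P_{\alpha_j}$ for large $N$.

By continuity, $p_\alpha\ge e^{-\eta}p_{\alpha_j}$ for all $\alpha$ in a neighborhood $O_j$ of $\alpha_j$. By full support, $\lambda(O_j)>0$. Thus $P\ge\lambda(O_j)c^2e^{-N\eta}P_{\alpha_j}$.

It follows that $G=\sum_j\beta_jG_j'$ satisfies $G\le C'e^{N(r+\eta)}P$, with $C'$ independent of $N$. For large $N$, all its marginals are within $\eta^2$ of $g$ in $L^1$. Lemma S2(a) gives
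$$\limsup_N N^{-1}\log B_T\le r+\eta+\zeta(\eta).$$
Let $\eta\downarrow0$ and $r\downarrow R(g)$.

*(b)* Write $fp_\alpha$ for the density after one transition from $f$. Since $p_\alpha\ge c$, a transition contracts $L^1$ distances between densities by the factor $1-c$. Hence
$$
\|f-f_\alpha\|_1\le c^{-1}\|f-fp_\alpha\|_1.\tag{S4}
$$
Taking $f=f_\beta$ shows that $\alpha\mapsto f_\alpha$ is continuous in $L^1$. Therefore $\mathcal M$ is the closed convex hull of the compact set $\{f_\alpha\}$. Since $I_\alpha(f_\alpha)=0$, we have $\mathcal M\subset\mathcal K_0$.

Conversely, passing to second marginals gives $\mathrm{KL}(f\|fp_\alpha)\le I_\alpha(f)$. By Pinsker's inequality and (S4), $I_\alpha(f)\le r$ implies $\|f-f_\alpha\|_1\le\sqrt{2r}/c$. As $\mathcal M$ is convex, all of $\mathcal K_r$ lies within $\sqrt{2r}/c$ of $\mathcal M$. Both claims follow.

*(c)* If $\xi\le B\lambda$ represents $g$, then $\int P_\alpha\,d\xi\le BP$ has marginals $g$. So $B_T\le B$ for every $T$.

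Conversely, suppose $B=\lim B_T<\infty$. Choose admissible laws $z_TP$ with $z_T\le B+1/T$. Under the joint law of $(\alpha,V)$, put $u_T(\alpha)=E[z_T\mid\alpha]$. For bounded $h$, ergodicity of each $P_\alpha$ and dominated convergence give $E|\bar h-\int hf_\alpha|\to0$. Therefore
$$
\int hg=E[z_T\bar h]=\int u_T(\alpha)\Big(\int hf_\alpha\Big)\lambda(d\alpha)+o(1).
$$
A weak-$*$ limit point $u$ of $(u_T)$ in $L^\infty(\lambda)$ satisfies $0\le u\le B$ and $g=\int f_\alpha u\,d\lambda$. Take $\xi=u\lambda$.

*(d)* With one type, the stationary density is uniform. For an admissible $G\le BP$, the first inequality of Lemma S1 gives
$$\log B\ge\mathrm{KL}(G\|P)\ge\int g\log g+T\,I(g).$$
With (a), this yields $R(g)\ge I(g)$. The reverse inequality holds by definition. ∎

### S8 Theorem 4

*Step 1.* Suppose a probability measure $\xi'\le B\lambda$ satisfies $\|\Delta\|_\infty\le C_0N^{-1/2}$, where $\Delta=g-\int f_\alpha\,d\xi'$. We show that $B_T\le C_1B$ for large $N$, with $C_1$ depending only on $C_0$ and $c$.

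Fix $\alpha$. The function $k_\alpha=\Delta/f_\alpha$ has mean zero under $f_\alpha$, and $|k_\alpha|\le C_0/(c\sqrt N)$. Let $S=\sum_tk_\alpha(V_t)$, and let $S'$ be the same sum with one term omitted. By Hoeffding's lemma, $E_\alpha e^{4S'}\le b/4$, where $b=4\exp(8C_0^2/c^2)$.

Define $\Phi(s)=e^{2s}/(1+e^{2s}/b)$. Then
$$
0<\Phi<b,\qquad e^{2s}-e^{4s}/b\le\Phi\le e^{2s},\qquad\Phi'=2\Phi-2\Phi^2/b,\qquad|\Phi''|\le b.
$$
Put $a_0=E_\alpha\Phi(S')$ and $a_1=E_\alpha\Phi'(S')$. Since $E_\alpha e^{2S'}\ge1$, we have $a_0\ge3/4$ and $a_1\ge2a_0-1/2\ge a_0$. Consequently,
$$
\phi_\alpha=1+\{\Phi(S)-a_0\}/a_1\in[0,\,1+4b/3].
$$
By independence and Taylor's theorem, $E_\alpha[\phi_\alpha\mid V_t=v]=1+k_\alpha(v)+O(1/N)$, uniformly in $\alpha$, $t$ and $v$.

The measure $\int\phi_\alpha P_\alpha\,\xi'(d\alpha)$ is at most $(1+4b/3)BP$. Each of its marginals equals
$$\int f_\alpha\,d\xi'+\Delta+O(1/N)=g+O(1/N)$$
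uniformly, so its mass is $1+O(1/N)$. Normalize it. Because $c\le g\le1/c$, Lemma S2(b) applies with a fixed $j$, which proves the claim.

*Step 2.* For (a), let $\xi'$ be the law of $(1-N^{-1/2})\alpha+N^{-1/2}\alpha'$, where $\alpha\sim\xi$ and $\alpha'$ is independent and uniform on $\mathcal A$. Then $\xi'\le O(N^{d/2})\lambda$. Bounded first derivatives give $\|\Delta\|_\infty=O(N^{-1/2})$.

For (b), let $\xi'$ be the law of $\alpha+N^{-1/4}Z$, with $Z$ independent and uniform on the unit ball. For large $N$ it is supported in $\mathcal A$, and $\xi'\le O(N^{d/4})\lambda$. Since $EZ=0$, bounded second derivatives give $\|\Delta\|_\infty=O(N^{-1/2})$. Step 1 applies in both cases.

*Step 3.* For (c), subtract a constant from $h$ so that $\int hg=0$. Let $G\le BP$ have marginals $g$. Jensen's inequality and Hoeffding's lemma give
$$
1\le E_Ge^{\sqrt N\bar h}\le B\,e^{\|h\|_\infty^2/2}\int e^{-\sqrt N|\alpha-\alpha_0|^2}\lambda(d\alpha)=B\cdot O(N^{-d/4}).
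$$
This lower bound on $B$ matches (b). ∎

### S9 Lemma 2

We suppress $L$. We have $\hat V_0=e_0(V_0)$ in both groups, and $\hat V_t=e_t(V_t)$ among controls. The terms containing $\Lambda$ in $E\psi$ and $D(h^e)$ therefore cancel.

Put $\rho_t(v)=\int_0^v\hat\nu\,\partial_xh_t\,dx$. Among controls, $(V_t,L)$ and $(V_0,L)$ have the same law. So $\rho_t(e_t(V_t))$ may be replaced by $\rho_t(e_t(V_0))$ inside the expectation. Using (1) for the treated terms, we obtain
$$
E\psi-D(h^e)=\sum_{t=1}^TE\Big[(1-A)\int_{e_0(V_0)}^{e_t(V_0)}\{\hat\nu(x)-\nu(V_0)\}\,\partial_xh_t(x)\,dx\Big].
$$

Let $X_t=|e_0(V_0)-V_0|+|e_t(V_0)-V_0|$, so that $\|X_t\|\le2\varepsilon_F$. The interval of integration has length at most $X_t$. On it, the integrand is at most $CX_t+|\hat\nu(V_0)-\nu(V_0)|$ in absolute value. The Cauchy–Schwarz inequality gives the bound. ∎

### S10 Theorem 5

Given the first two folds, the variables $\psi(W_i;\hat h)$ in the third fold are independent, identically distributed, and bounded by a fixed constant. Let $b_n$ and $s_n$ be their conditional mean and standard deviation.

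*Level.* By Theorem 1 and Lemma 2, $\sqrt n\,b_n\le o_P(1)$. Put $s_*=z_\tau\sigma_0\sqrt\tau/2$. If $s_n\le s_*$ and $\sqrt n\,b_n\le z_\tau\sigma_0/2$, Chebyshev's inequality bounds the conditional rejection probability by $\tau$. If $s_n>s_*$, boundedness gives both $\hat\sigma/s_n\to1$ in probability and the Berry–Esseen approximation, uniformly over the first two folds. The conditional rejection probability is then at most $\tau+o_P(1)$. Taking expectations proves the claim.

*Consistency.* If the law is incompatible, Theorem 1 and positive homogeneity give $D^*=\sup_{\mathcal H}D>0$. With the true ranks, the summands in Step 2 are uniformly bounded and uniformly Lipschitz functions of $(A,V,L)$. Empirical measures on a separable metric space converge almost surely in the bounded-Lipschitz metric (Dudley, 2002, Theorems 11.3.3 and 11.4.1). Their sample means therefore converge to $D(h)$ uniformly over $\mathcal H$.

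Estimating the ranks changes each summand by at most a constant times
$$A|\hat V_0-V_0|+(1-A)\sum_t|\hat V_t-V_t|.$$
The conditional mean of this quantity is $o_P(1)$. For the controls this follows from $\varepsilon_F=o_P(1)$. For the treated it follows from (1), the integrability of $\nu$, and $|\hat V_0-V_0|\le1$. Hence $D(\hat h)\to D^*$ and $E\check\psi(W;\hat h)\to D^*$ in probability.

By the replacement used in Section S9, the correction term has mean at most $2TC\varepsilon_F$ in absolute value. Thus $b_n\to D^*$ in probability, and $\sqrt n\,\bar\psi$ diverges while the critical value stays bounded. ∎
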